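\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\e}{\mathrm{e}}

\title{A short proof of the error estimate for local minimizers\\
of the quasi-optimality function in the Tikhonov method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Tikhonov method for linear problems in Hilbert spaces, with the
parameter taken from a finite geometric grid. Raus and H\"amarik proved that one
of the local minimizers of the quasi-optimality function is, up to a logarithmic
factor, as good as the parameter that minimizes the sum of the approximation
error and the propagated noise over the range of the grid. We derive this
estimate, with slightly smaller constants, from the single differential
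inequality $\|\dot z\|\le\|z\|$. The accompanying rate for source-like solutions
is proved in a corrected form. Its printed form follows under restrictions on
the noise level which cannot be omitted. We also show that, for a fixed grid
ratio, the logarithm can be replaced by its square root, and that this order is
sharp.
\end{abstract}

\section{Introduction}

Let $H$, $F$ be real Hilbert spaces and $A\in\mathcal L(H,F)$. The minimum norm
solution $u_*$ of the equation
\[
Au=f_*,\qquad f_*\in\mathcal R(A),
\]
is to be approximated from noisy data $f\in F$. We assume neither that $A$ is
injective nor that its range is closed. For $\alpha>0$ put
$R_\alpha:=(\alpha I+A^*A)^{-1}$. The Tikhonov approximations (see \cite{EHN})
for exact and noisy data are
\[
u_\alpha^+=R_\alpha A^*f_*,\qquad u_\alpha=R_\alpha A^*f,
\]
and the error satisfies
\[
\n{u_\alpha-u_*}\le e_1(\alpha):=\n{u_\alpha^+-u_*}+\n{u_\alpha-u_\alpha^+}.
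\]

Raus and H\"amarik \cite[Theorem 1]{RH18} showed that among the local minimizers
of the function $\psi_Q(\alpha)=\alpha\n{du_\alpha/d\alpha}$ on a geometric grid
in $[\alpha_M,\alpha_0]$ there is one whose error exceeds the minimum of $e_1$
on this interval by at most a factor of order $1+\ln(\alpha_0/\alpha_M)$. Their
proof has four separate ingredients:
\begin{itemize}
\item the bound $\psi_Q\le e_1$, obtained from operator identities;
\item a comparison of $\psi_Q$ with the differences $\n{u_\alpha-u_{q\alpha}}$,
where $q$ is the grid ratio;
\item a comparison of the values of $e_1$ at nearby parameters;
\item a telescoping sum, estimated separately on the two sides of a minimizer.
\end{itemize}
The same argument is used in \cite{RH20}, and we know of no other proof.

In this article we regard $u_\alpha$ as a curve with time $t=\ln\alpha$, so that
$\psi_Q$ is its speed. The approximation error, the propagated noise and the
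velocity of the curve all satisfy $\|\dot z\|\le\|z\|$. This one fact gives
$\psi_Q\le e_1$ and allows us to round any parameter to the grid. It then
remains to say that distance is at most speed times time. The differences
$u_\alpha-u_{q\alpha}$, the summation and the distinction between the two sides
are no longer needed.

The division of the grid by the local maximizers, the constant $C$ of
Theorem~\ref{main} and the triangle inequality in which $C$ enters are taken
from \cite{RH18}. The bound $\psi_Q\le e_1$ is Lemma~1 there; see also
\cite[Proposition 2]{KR}. It is proved again below, and no result of these
papers is used.

Two points in the statement of \cite[Theorem 1]{RH18} need repair. The
definition of a local minimizer must allow for equal values of $\psi_Q$ at the
start of the grid. Also, the rate for source-like solutions is false as printed
for some noise levels. We prove a corrected rate under the original hypotheses,
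and deduce the printed one when the noise level is small and not too close to
$\sqrt{\alpha_M}$.

The paper is organized as follows. Section 2 recalls the quasi-optimality
criterion and fixes the grid. Section 3 contains the theorem and its complete
proof. In Section 4, which is a supplement, we find the true order of growth of
the constant $C$.

\section{Parameter choice without the noise level}

A rule which does not use the noise level $\n{f-f_*}$ is called heuristic. For
an ill-posed problem no such rule converges in the worst case \cite{Bak}. The
quasi-optimality criterion \cite{TGK} is the heuristic rule which takes the
global minimizer of
\[
\psi_Q(\alpha)=\alpha\n{\frac{du_\alpha}{d\alpha}}=\alpha\n{R_\alpha^2A^*f}.
\]
Its convergence is known under additional conditions on the noise
\cite{KN,KR}. The local minimizers, considered in \cite{RH18,RH20}, need no such
conditions, but they give a list of candidates and not a single parameter.

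The candidates are sought in the set
\[
\Omega=\{\alpha_j=q^j\alpha_0:\ j=0,1,\dots,M\},\qquad
\alpha_0>0,\quad 0<q<1,\quad M\ge1 .
\]
For $\alpha\in[\alpha_M,\alpha_0]$ we denote by $\hat\alpha$ a point of $\Omega$
nearest to $\alpha$ on the logarithmic scale. Thus
$|\ln\alpha-\ln\hat\alpha|\le\ln q^{-1/2}$.

\section{Error estimate for the local minimizers of $\psi_Q(\alpha)$}

We need one preliminary result.

\begin{lemma}\label{lem}
For every $\alpha\in[\alpha_M,\alpha_0]$,
\[
\psi_Q(\alpha)\le e_1(\alpha),\qquad
e_1(\hat\alpha)\le q^{-1/2}e_1(\alpha),\qquad
\psi_Q(\alpha)\le q^{-1/2}\psi_Q(\hat\alpha).
\]
\end{lemma}

\begin{proof}
A dot denotes differentiation in $t=\ln\alpha$. Put $P=\alpha R_\alpha$. Then
$0\le P\le I$, $\dot\alpha=\alpha$ and $\dot R_\alpha=-PR_\alpha$, so the
product rule gives
\begin{align*}
x&:=u_\alpha^+-u_*=-\alpha R_\alpha u_*, & \dot x&=(I-P)x,\\
y&:=u_\alpha-u_\alpha^+=R_\alpha A^*(f-f_*), & \dot y&=-Py,\\
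w&:=\dot u_\alpha=-\alpha R_\alpha^2A^*f, & \dot w&=(I-2P)w.
\end{align*}
The three operators on the right have norm at most $1$. Hence
\begin{equation}\label{key}
\|\dot z\|\le\|z\|\qquad\text{for } z=x,\,y,\,w .
\end{equation}
In particular $\psi_Q=\|\dot x+\dot y\|\le\|x\|+\|y\|=e_1$. Moreover,
(\ref{key}) gives $\bigl|\frac{d}{dt}\|z\|^2\bigr|\le2\|z\|^2$, so by Gronwall's
inequality $\|z(t)\|\le\e^{|t-s|}\|z(s)\|$ for all $s,t$. Therefore
$e_1=\|x\|+\|y\|$ and $\psi_Q=\|w\|$ change between $\alpha$ and $\hat\alpha$ by
at most the factor $q^{-1/2}$.
\end{proof}

We now define the local extrema on $\Omega$. Put $\psi_j=\psi_Q(\alpha_j)$ and
$\psi_{-1}=\psi_{M+1}=+\infty$. The point $\alpha_j$ is a \emph{local minimizer}
if $\psi_{j+1}>\psi_j$ and the first of $\psi_{j-1},\psi_{j-2},\dots$ that
differs from $\psi_j$ is larger than $\psi_j$. \emph{Local maximizers} are
defined by reversing both inequalities.\footnote{This agrees with \cite{RH18}
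unless $\psi_0=\dots=\psi_j<\psi_{j+1}$ for some $j\ge1$. The wording of
\cite{RH18} then omits the minimizer $\alpha_j$ and may leave no minimizer at
all, for instance if $f=0$.}
These are the points where the sequence $\psi_{-1},\dots,\psi_{M+1}$ changes
direction. So they alternate, beginning and ending with a minimizer, and we can
label them as
\[
\alpha_0=:\alpha_{max}^{(0)}\ge\alpha_{min}^{(1)}>\alpha_{max}^{(1)}>\dots>
\alpha_{max}^{(K-1)}>\alpha_{min}^{(K)}\ge\alpha_{max}^{(K)}:=\alpha_M .
\]
Let $L_{min}=\{\alpha_{min}^{(1)},\dots,\alpha_{min}^{(K)}\}$ and
$\Omega_k=\Omega\cap[\alpha_{max}^{(k)},\alpha_{max}^{(k-1)}]$. The sets
$\Omega_k$ cover $\Omega$, and within $\Omega_k$ the function $\psi_Q$ does not
increase as we move towards $\alpha_{min}^{(k)}$. Finally, let
\[
T(\alpha,\beta):=\frac{\n{u_\alpha-u_\beta}}{\psi_Q(\beta)} .
\]
The denominator vanishes only if $A^*f=0$; then all $u_\alpha$ are zero and we
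put $T=0$.

\begin{theorem}\label{main}
The local minimizers of $\psi_Q(\alpha)$ satisfy the following estimates.
\begin{enumerate}
\item We have
\begin{equation}\label{oracle}
\min_{\alpha\in L_{min}}\n{u_\alpha-u_*}\le
q^{-1/2}\,C\min_{\alpha_M\le\alpha\le\alpha_0}e_1(\alpha),
\end{equation}
where
\begin{equation}\label{C}
C:=1+\max_{1\le k\le K}\ \max_{\beta\in\Omega_k}
T\bigl(\alpha_{min}^{(k)},\beta\bigr)
\le 1+q^{-1/2}\ln\frac{\alpha_0}{\alpha_M}.
\end{equation}
\item Let $u_*=|A|^pv$, where $|A|=(A^*A)^{1/2}$, $\n v\le\rho$, $\rho>0$ and
$0<p\le2$. Let $\alpha_0=1$ and $\delta_0:=\sqrt{\alpha_M}\le\delta:=\n{f-f_*}$,
and put $r:=\rho^{\frac1{p+1}}\delta^{\frac p{p+1}}$. Then
\begin{equation}\label{rate}
\min_{\alpha\in L_{min}}\n{u_\alpha-u_*}\le\frac{3}{2q}
\Bigl(1+2\ln\frac{\delta}{\delta_0}+2|\ln\delta|\Bigr)
\max\{r,\ \rho\delta_0^p,\ \delta\}.
\end{equation}
If in addition $\e\delta_0\le\delta\le\min\{\e^{-1},\rho,\rho^{-1/p}\}$, then
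\begin{equation}\label{printed}
\min_{\alpha\in L_{min}}\n{u_\alpha-u_*}\le\frac{15}{2q}\,
\ln\frac{\delta}{\delta_0}\;|\ln\delta|\;
\rho^{\frac1{p+1}}\delta^{\frac p{p+1}}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\beta\in\Omega_k$ and $m=\alpha_{min}^{(k)}$. If $\alpha$ lies between
$m$ and $\beta$, then so does $\hat\alpha$, and Lemma~\ref{lem} gives
\begin{equation}\label{speed}
\psi_Q(\alpha)\le q^{-1/2}\psi_Q(\hat\alpha)\le q^{-1/2}\psi_Q(\beta).
\end{equation}
Since $\psi_Q=\n{\dot u_\alpha}$, it follows that
$\n{u_m-u_\beta}\le q^{-1/2}\psi_Q(\beta)\,|\ln m-\ln\beta|$. This proves
(\ref{C}).

For any $\alpha\in[\alpha_M,\alpha_0]$ take $\beta=\hat\alpha$, and take $k$
with $\beta\in\Omega_k$. By the definition of $C$ and Lemma~\ref{lem},
\[
\n{u_m-u_*}\le(C-1)\psi_Q(\beta)+e_1(\beta)\le Ce_1(\beta)
\le q^{-1/2}Ce_1(\alpha).
\]
This proves (\ref{oracle}).

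2. For $\lambda\ge0$ we have
$\alpha^{1-p/2}\lambda^{p/2}\le\alpha+\lambda$ and
$2\sqrt{\alpha\lambda}\le\alpha+\lambda$. By the spectral theorem these give the
standard bound $e_1(\alpha)\le\rho\alpha^{p/2}+\frac12\delta\alpha^{-1/2}$. At
the point $\alpha$ of $[\alpha_M,1]$ closest to $(\delta/\rho)^{2/(p+1)}$ we have
$\rho\alpha^{p/2}\le\max\{r,\rho\delta_0^p\}$ and
$\delta\alpha^{-1/2}\le\max\{r,\delta\}$. Now (\ref{rate}) follows from part 1
and the identity
\begin{equation}\label{logs}
\ln\frac{\alpha_0}{\alpha_M}=2\ln\frac{\delta}{\delta_0}+2\ln\frac1\delta .
\end{equation}
Under the additional condition, $\delta\le r$ and
$\rho\delta_0^p\le\rho\delta^p\le r$. Also, both logarithms in (\ref{rate}) are
at least $1$, and $1+2a+2b\le5ab$ for $a,b\ge1$. This gives (\ref{printed}).
\end{proof}

\begin{remark}
In \cite{RH18} the constant $C$ is the same, the factor in (\ref{oracle}) is
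$q^{-1}$, and the coefficient of the logarithm in (\ref{C}) is
$c_q=(q^{-1}-1)/\ln q^{-1}$. With $h=\frac12\ln q^{-1}$ we have
$c_q=q^{-1/2}\,h^{-1}\sinh h>q^{-1/2}$. So part 1 implies the first assertion of
\cite[Theorem 1]{RH18}, with both constants improved.
\end{remark}

\begin{remark}
The second assertion of \cite[Theorem 1]{RH18} is (\ref{printed}) with an
unspecified constant, which in the proof given there also depends on $q$. It is
stated without the additional condition, and the sum in (\ref{logs}) appears in
its proof as a product. In that generality the assertion is false. Take
$H=F=\mathbb R$, $A=1$, $u_*=v=\rho$ and $f=\rho-\delta$. For all
$\alpha\in[\alpha_M,1]$,
\[
|u_\alpha-u_*|=\frac{\alpha\rho+\delta}{1+\alpha}\ge\frac{\alpha_M\rho+\delta}2 .
\]
But the right side of (\ref{printed}) vanishes at $\delta=\delta_0$ and at
$\delta=1$, tends to $0$ as $\rho\to0$, and is $o(\rho)$ as $\rho\to\infty$.
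Thus each of the four restrictions on $\delta$ is needed in some form.
\end{remark}

\section{Order of growth of the constant $C$}

The bound (\ref{C}) is what a curve moving along a straight line would require.
The Tikhonov curve keeps turning, and using this in place of ``speed times
time'' gives the exact order.

\begin{theorem}\label{sharp}
Let $\ell=\ln(\alpha_0/\alpha_M)$.
\begin{enumerate}
\item The constant in (\ref{oracle}) satisfies $C\le1+\sqrt{6\ell/q}$.
\item For every grid $\Omega$ there is a problem with $u_*\ne0$ and $f=f_*$ for
which
\[
\min_{\alpha\in L_{min}}\n{u_\alpha-u_*}\ge\frac{\sqrt\ell}{4}
\min_{\alpha_M\le\alpha\le\alpha_0}e_1(\alpha).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $0<\alpha<\beta$ and $\lambda>0$. The substitution
$s=\gamma/(\gamma+\lambda)$ maps $\gamma\in[\alpha,\beta]$ onto an interval
$[a,b]\subset(0,1)$, and $ds=s(1-s)\,d\gamma/\gamma$. For $a<s<b$,
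\[
\frac1{s(1-s)}=\frac1s+\frac1{1-s}\le\frac1{s-a}+\frac1{b-s}
=\frac{b-a}{(s-a)(b-s)} .
\]
Hence $\int_a^bs(1-s)\,ds\ge(b-a)^2/6$, and therefore
\[
\Bigl(\frac1{\alpha+\lambda}-\frac1{\beta+\lambda}\Bigr)^2
=\frac{(b-a)^2}{\lambda^2}\le\frac6{\lambda^2}\int_a^bs(1-s)\,ds
=6\int_\alpha^\beta\frac{\gamma^2}{(\gamma+\lambda)^4}\,\frac{d\gamma}\gamma .
\]
By continuity the inequality between the outer terms also holds at $\lambda=0$.
Integrating it with respect to the spectral measure of $A^*A$ at the vector
$A^*f$, we obtain
\begin{equation}\label{square}
\n{u_\alpha-u_\beta}^2\le6\int_\alpha^\beta\psi_Q(\gamma)^2\,\frac{d\gamma}\gamma .
\end{equation}
Together with (\ref{speed}) this gives
$T(\alpha_{min}^{(k)},\beta)^2\le6\ell/q$ for $\beta\in\Omega_k$.

2. Put $\lambda_0=\alpha_M/3$, and let $\mu$ be the measure $d\lambda/\lambda$
on $[\lambda_0,\alpha_0]$ plus a unit mass at $\lambda_0$. Take $H=F=L^2(\mu)$,
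$(Au)(\lambda)=\sqrt\lambda\,u(\lambda)$, $u_*\equiv1$ and $f=f_*$. With
$\kappa(s)=s^2/(1+s)^4$,
\[
\psi_Q(\alpha)^2=\int_{\lambda_0/\alpha}^{\alpha_0/\alpha}\kappa(s)\,\frac{ds}s
+\kappa(\lambda_0/\alpha).
\]
For $\alpha\ge\alpha_M$ the number $\sigma=\lambda_0/\alpha$ is at most $1/3$,
so $\sigma\kappa'(\sigma)=2\frac{1-\sigma}{1+\sigma}\kappa(\sigma)
\ge\kappa(\sigma)$ and
\[
\alpha\frac{d}{d\alpha}\psi_Q(\alpha)^2
=\kappa(\sigma)-\sigma\kappa'(\sigma)-\kappa(\alpha_0/\alpha)<0 .
\]
Thus $L_{min}=\{\alpha_0\}$. It remains to note that
\begin{align*}
\n{u_{\alpha_0}-u_*}^2&=\int\frac{\alpha_0^2\,d\mu}{(\alpha_0+\lambda)^2}
\ge\frac\ell4,\\
e_1(\alpha_M)^2&=\int\frac{\alpha_M^2\,d\mu}{(\alpha_M+\lambda)^2}
\le1+\ln3+\int_{\alpha_M}^\infty\frac{\alpha_M^2}{\lambda^3}\,d\lambda<4 .
\qedhere
\end{align*}
\end{proof}

Inequality (\ref{square}) is a finite-interval version of the classical square
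function estimates for self-adjoint operators (see \cite{Mc}). For the grid used
in the experiments of \cite{RH18}, where $q=0.95$ and
$\alpha_0/\alpha_M\approx10^{18}$, it lowers the a priori bound for $C$ from
about $43.5$ to about $17.2$.

We conclude that the error estimate for the best local minimizer rests on
inequality (\ref{key}) and on the fact that $\psi_Q$ is the speed of the
Tikhonov curve. For fixed $q$ and large $\ell$, the worst-case loss against the
minimum of $e_1$ has exact order $\sqrt\ell$.

\end{document}
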